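\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bJ}{\mathbf{J}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Claim}[Thm]{Claim}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\begin{document}

\title{The largest number of friction-driven bifurcations in the Weisbuch-Kirman-Herreiner model with homogeneous buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ellouze and Fernandez observed that, in the Weisbuch-Kirman-Herreiner model of a fish market with homogeneous buyers, stationary points can appear, vanish and appear again as the friction decreases. Their example has three bifurcations, inside a synchrony subspace. We determine how many bifurcations of stationary points the full system can have. For every number $N\geq 2$ of sellers, we construct open sets of nearly identical sellers for which lowering the friction produces
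\[
N\binom{N-1}{\lfloor (N-1)/2\rfloor}-1\sim 2^N\sqrt{\frac{N}{2\pi}}
\]
saddle-node bifurcations, asymptotically half of which destroy stationary points. We prove that no market has more. We also find the smallest possible number among markets with a unique most attractive seller, and we show that, for $N\geq 9$, the number of stationary points is a non-monotone function of the friction in almost every market. The upper bound follows from a rule of signs that compares the bifurcations with the sign changes of a simple random walk.
\end{abstract}

\section{Introduction and definitions}
The model of \cite{WKH00} describes buyers who choose their sellers at random, with a bias towards those with whom past trades were profitable. Past profits are forgotten at a rate $\gamma$, called the friction. For homogeneous buyers and any number $N$ of sellers, the dynamics has been studied by Ellouze and Fernandez \cite{EF25}, whose main theorem is the convergence of almost every trajectory to a stationary point.

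One expects a longer memory to produce more stationary points, and this is what happens for $N=2$. The last proposition of \cite{EF25} shows that this expectation can fail. In certain markets with two kinds of sellers, the dynamics restricted to synchronized preferences has successively $1,3,1$ and $3$ stationary points as $\gamma$ decreases. This example raises two questions. How many such events can a single market display? Are they peculiar to special markets?

The present paper answers both questions. We construct markets with about $2^N\sqrt{N/2\pi}$ saddle-node bifurcations, and we prove that their number is exactly the largest possible one, for every $N$. We also give a lower bound which shows that, from nine sellers on, stationary points are destroyed at some friction in almost every market.

The equation of the stationary points occurs in other contexts. For identical sellers, it is the mean-field equation of the Curie-Weiss-Potts model, whose solutions are well understood \cite{EW90,Lee21}. For three states and arbitrary external fields, the bifurcation set of that model is described in \cite{KM20}. For arbitrary sellers, it is the equation of the symmetric logit equilibria of a pure coordination game. Folds of such equilibria are studied in \cite{HO12} for three strategies, and a general uniqueness criterion is given in \cite{W26}. The closest work in method is that of Okahara and Kobayashi \cite{OK26} on mixtures of three Gaussians. They use the decomposition into branches that we recall in Section \ref{S-BRANCH}. For three coordinates, with arbitrary weights, they bound the number of turning points on the branches that can carry stable points. We are not aware of an earlier sharp count on all branches for arbitrary $N$ and unequal sellers.

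The results are stated in Section \ref{S-RESULTS}. Section \ref{S-ANALYSIS} parametrizes the stationary points and proves the upper bound. Section \ref{S-EXTREMAL} contains the construction and the lower bounds, and Section \ref{S-CONCL} lists some remaining questions.

\paragraph{Definition of the dynamics.}
Let $N\geq 2$ and $[N]=\{1,\cdots,N\}$. The vector $\bJ\in\R^N$ of the preferences for the sellers evolves according to
\begin{equation}
\dot J_i=F_i(\bJ)=-\gamma J_i+a_ip_i,\quad\text{where}\quad p_i=\frac{e^{J_i}}{Z}\quad\text{and}\quad Z=\sum_{j=1}^Ne^{J_j}.
\label{DYN}
\end{equation}
Here $\gamma>0$, and $a_i>0$ is the attractiveness of seller $i$. We call the vector $\ba$ a \emph{market}, and we always label the sellers so that $a_1\leq\cdots\leq a_N$.

\paragraph{Definition of the bifurcations.}
Fix a market $\ba$. Its \emph{diagram} is the set of pairs $(\gamma,\bJ)$ such that $F(\bJ)=0$, and $\nu(\gamma)$ denotes the number of stationary points at friction $\gamma$. At any point of the diagram, the Jacobian matrix $F'(\bJ)$ has real eigenvalues (Lemma \ref{INDEX}). The number of positive ones is the \emph{index} of the point. The point is \emph{degenerate} if $0$ is an eigenvalue, and stationary points can only bifurcate at degenerate points. The quantity of interest is
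\[
d(\ba)=\text{the number of degenerate points in the diagram of }\ba.
\]
A degenerate point is a \emph{saddle-node} if $0$ is a simple eigenvalue and the diagram is locally a smooth curve along which $\gamma$ has a non-degenerate extremum. We say that a saddle-node
\begin{itemize}
\item is \emph{direct} if two stationary points are created as $\gamma$ decreases, and \emph{reverse} if they are destroyed,
\item has \emph{order} $k$ if these two points have indices $k-1$ and $k$.
\end{itemize}
In particular, the saddle-nodes of order 1 are those that involve a stable point.

Finally, let $\mathcal A=\{\ba: 0<a_1<\cdots<a_N\}$. A market is \emph{regular} if it belongs to $\mathcal A$ and all its degenerate points are saddle-nodes, located at pairwise distinct values of $\gamma$. Regular markets form an open subset of full Lebesgue measure in $\mathcal A$ (Lemma \ref{GENERIC}). In a regular market, $\nu$ changes by 2 across each saddle-node and is locally constant elsewhere. This follows from the Implicit Function Theorem and the bounds $0<J_i<a_i/\gamma$ on stationary points.

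\section{The number of bifurcations}\label{S-RESULTS}
The statements involve the integers
\[
B_N=N\binom{N-1}{\lfloor (N-1)/2\rfloor}-1,\qquad R_N=\frac{B_N+1}2-2^{N-2},\qquad b_{N,k}=\min\Big\{\sum_{j\leq k}\binom Nj,\ \sum_{j>k}\binom Nj\Big\}.
\]
By Stirling's formula, $B_N\sim 2^N\sqrt{N/2\pi}$ and $R_N\sim B_N/2$. We begin with the examples.

\begin{Thm}
Let $N\geq 2$. Every neighbourhood of $(1,\cdots,1)$ contains a non-empty open set of regular markets with the following properties.

\noindent
(i) There are exactly $B_N$ saddle-nodes. Exactly $R_N$ of them are reverse and, for each $k\in[N-1]$, exactly $b_{N,k}$ of them have order $k$.

\noindent
(ii) If $N\geq 3$, there are $2^{N-3}$ pairwise disjoint intervals of frictions, on none of which $\nu$ is monotone.
\label{EXAMPLE}
\end{Thm}
These markets are small perturbations of $a_i=1-\epsilon^i$ with $\epsilon$ small; see Section \ref{S-EXAMPLE}. None of the numbers in statement {\em (i)} can be increased.

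\begin{Thm}
For every $N\geq 2$ and every market $\ba$, we have $d(\ba)\leq B_N$. A regular market has at most $R_N$ reverse saddle-nodes, and at most $b_{N,k}$ saddle-nodes of order $k$.
\label{UPPER}
\end{Thm}
The first assertion needs no genericity, and equal attractiveness are allowed. The proof occupies Sections \ref{S-SIGNS} and \ref{S-UPPER}. The diagram consists of $2^N$ branches, which we label by the $N$-step walks with increments $\pm1$. We show that the turning points of a branch are bounded by the sign changes of its walk, plus at most one. A walk changes sign about $\sqrt{N/2\pi}$ times on average, which accounts for the size of $B_N$.

The extremal markets are finely tuned, but reverse saddle-nodes do not require any tuning. Let $m(\ba)$ be the number of sets $E\subset[N]$ such that
\begin{equation}
N\in E\quad\text{and}\quad\sum_{i\in E}\Big(1+e^2\frac{a_N}{a_i}\Big)\leq N.
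\label{SMALLSET}
\end{equation}
Since $8<1+e^2<9$, we have $m(\ba)=0$ when $N\leq 8$. When $N\geq 9$, the set $E=\{N\}$ shows that $m(\ba)\geq 1$.

\begin{Thm}
Assume that $a_{N-1}<a_N$.

\noindent
(i) We have $d(\ba)\geq 2^{N-1}-1+2m(\ba)$. If $\ba$ is regular, it has at least $m(\ba)$ reverse saddle-nodes. In particular, $\nu$ is non-monotone in every regular market with $N\geq 9$.

\noindent
(ii) If $a_{N-1}/a_N$ is small enough, depending only on $N$, then $d(\ba)=2^{N-1}-1$ when $N\leq 8$ and $d(\ba)=2^{N-1}+1$ when $N\geq 9$. If moreover $\ba$ is regular and $N\leq 8$, then $\nu$ is monotone.
\label{LOWER}
\end{Thm}
For instance, if $a_N\leq Ka_1$ and $k=\lfloor N/(1+e^2K)\rfloor\geq 1$, then $m(\ba)\geq\binom{N-1}{k-1}$. Hence, for fixed $K$, all such regular markets have exponentially many reverse saddle-nodes. The three theorems give the following extreme values over regular markets.
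\[
\begin{array}{l|ccccccccc}
N&2&3&4&5&6&7&8&9&10\\\hline
\text{fewest saddle-nodes}&1&3&7&15&31&63&127&257&513\\
\text{most saddle-nodes}&1&5&11&29&59&139&279&629&1259\\
\text{most reverse saddle-nodes}&0&1&2&7&14&38&76&187&374
\end{array}
\]

In the one-dimensional example of \cite{EF25}, the reverse bifurcation removes a stable point and restores uniqueness. Both effects occur in the full system. However, neither can be repeated, so that all reverse saddle-nodes but at most one involve only unstable points.

\begin{Pro}
Let $\ba$ be regular. There is at most one reverse saddle-node of order 1, and there is exactly one if $N\geq 9$. The set $\{\gamma:\nu(\gamma)=1\}$ has at most two connected components. It has exactly two if $N\geq 9$ and $a_N\geq (N+1)a_{N-1}$.
\label{ONCE}
\end{Pro}

\section{Analysis of the diagram}\label{S-ANALYSIS}
\subsection{Branches of stationary points}\label{S-BRANCH}
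For $z\in(0,1/e]$, let $L(z)\leq 1\leq U(z)$ be the real solutions of $Je^{-J}=z$. In terms of the Lambert function, $L(z)=-W_0(-z)$ and $U(z)=-W_{-1}(-z)$. Both functions are analytic on $(0,1/e)$, where they satisfy
\begin{equation}
J'(z)=\frac{e^J}{1-J}=\frac{J}{z(1-J)}.
\label{DERIV}
\end{equation}
The classical expansion of $W_0$ \cite{CGHJK96} gives
\begin{equation}
L'(z)=\sum_{n\geq 0}\frac{(n+1)^n}{n!}z^n\quad\text{for } 0<z<1/e,
\label{SERIES}
\end{equation}
so that $L'>1$ and $L''>0$. The function $u\mapsto e^u/(u-1)$ decreases on $(1,2]$ and increases on $[2,+\infty)$, and $U(2e^{-2})=2$. Hence \eqref{DERIV} implies
\begin{equation}
-U'(z)\geq\max\Big\{e^2,\frac1z\Big\}\ \text{ on }(0,1/e),\qquad -U'(z)\leq\frac2z\ \text{ and }\ U''(z)\geq 0\ \text{ on }(0,2e^{-2}].
\label{BOUNDU}
\end{equation}
Finally, $Je^{1-J}=1-\frac12(J-1)^2+O((J-1)^3)$. Therefore, as $\delta=1-ez\to 0^+$,
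\begin{equation}
U(z)-1\sim 1-L(z)\sim\sqrt{2\delta}\quad\text{and}\quad -U'(z)\sim L'(z)\sim\frac{e}{\sqrt{2\delta}}.
\label{EDGE}
\end{equation}

Let $s_\ast=1/(ea_N)$. Given $E\subset[N]$ and $s\in(0,s_\ast]$, define
\[
J_i^E(s)=\begin{cases}U(a_is)&\text{if } i\in E\\ L(a_is)&\text{if } i\notin E\end{cases}\qquad\text{and}\qquad\Phi_E(s)=\sum_{i=1}^N\frac{J_i^E(s)}{a_i}.
\]
The diagram is the union of the $2^N$ \emph{branches} $s\mapsto(1/\Phi_E(s),\bJ^E(s))$. Indeed, a stationary point satisfies $J_ie^{-J_i}=a_is$ for all $i$, with $s=1/(\gamma Z)$, and also $\sum_iJ_i/a_i=1/\gamma$. Conversely, if $\bJ=\bJ^E(s)$ and $\gamma=1/\Phi_E(s)$, then summing the identities $J_i/a_i=se^{J_i}$ gives $1/\gamma=sZ$, whence $\gamma J_i=a_ip_i$.

The parameter $s$ is a continuous function of the point. If $s<s_\ast$, then no $J_i$ equals 1 and $E=\{i:J_i>1\}$, so the diagram locally coincides with a single branch. We call \emph{junctions} the points with $s=s_\ast$. If exactly $r$ sellers have attractiveness $a_N$, then there are $2^{N-r}$ junctions.

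The bifurcations are governed by the functions
\[
f_E(s)=-\Phi_E'(s)=-\sum_{i\in E}U'(a_is)-\sum_{i\notin E}L'(a_is),\quad s\in(0,s_\ast).
\]
Notice that $f_\emptyset<0<f_{[N]}$. The next statement is the analogue, for all indices, of the criterion for local minima in \cite{OK26}.

\begin{Lem}
At every point of the diagram, the eigenvalues of $F'(\bJ)$ are real. The point with parameters $E$ and $s<s_\ast$ has index $|E|$ if $f_E(s)<0$, and index $|E|-1$ otherwise. It is degenerate if and only if $f_E(s)=0$, in which case $0$ is a simple eigenvalue. If $a_{N-1}<a_N$, then no junction is degenerate.
\label{INDEX}
\end{Lem}
\begin{proof}
Since $a_ip_i=\gamma J_i$, the entries of $F'(\bJ)$ are $\gamma(J_i-1)\delta_{ij}-a_ip_ip_j$. Conjugating by $\mathrm{diag}(\sqrt{a_i})$, we obtain the symmetric matrix $D-uu^T$, where $D=\gamma\,\mathrm{diag}(J_i-1)$ and $u_i=\sqrt{a_i}p_i$.

If $s<s_\ast$, then $D$ is invertible and has $|E|$ positive eigenvalues. The matrix $\begin{pmatrix}D&u\\u^T&1\end{pmatrix}$ is congruent both to $(D-uu^T)\oplus(1)$ and to $D\oplus(1-u^TD^{-1}u)$. Moreover, by \eqref{DERIV},
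\[
1-u^TD^{-1}u=1-\sum_{i}\frac{p_iJ_i}{J_i-1}=\sum_i\frac{p_i}{1-J_i}=-\frac{f_E(s)}Z.
\]
The assertions for $s<s_\ast$ follow from Sylvester's law of inertia.

At a junction with $a_{N-1}<a_N$, the last diagonal entry of $D$ is the only one that vanishes. If $(D-uu^T)x=0$, then the last row gives $u^Tx=0$. The other rows give $x_i=0$ for $i<N$, and then $x_N=0$.
\end{proof}

Consequently, away from the junctions, the saddle-nodes are the simple zeros of the functions $f_E$, and their order is $|E|$. A zero at which $f_E$ passes from positive to negative values is a minimum of $1/\gamma$, hence a direct saddle-node. A zero at which $f_E$ passes from negative to positive values is a reverse one.

Assume that $a_{N-1}<a_N$ and $E\neq\emptyset$. By \eqref{BOUNDU} and \eqref{EDGE},
\begin{equation}
\lim_{s\to 0}f_E(s)=+\infty\qquad\text{and}\qquad\lim_{s\to s_\ast}f_E(s)=\begin{cases}+\infty&\text{if }N\in E,\\-\infty&\text{if }N\notin E.\end{cases}
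\label{ENDS}
\end{equation}
Since $f_E$ is analytic, it has finitely many zeros. If they are simple, then the direct ones outnumber the reverse ones by one when $N\notin E$, and the two numbers agree when $N\in E$. Summing over $E\neq\emptyset$, we obtain for every regular market
\begin{equation}
d(\ba)=2^{N-1}-1+2\,\#\{\text{reverse saddle-nodes}\}.
\label{BALANCE}
\end{equation}

\begin{Lem}
Regular markets form an open subset of full Lebesgue measure in $\mathcal A$.
\label{GENERIC}
\end{Lem}
\begin{proof}
Only the sets $E\neq\emptyset,[N]$ need to be considered. For $i\notin E$, we have $\partial_{a_i}f_E=-sL''(a_is)<0$. Hence $\{(\ba,s):f_E=0\}$ is a smooth hypersurface. The multiple zeros of $f_E$ are the critical points of the projection of this hypersurface to $\mathcal A$. By Sard's Theorem, the set $\mathcal A'\subset\mathcal A$ of markets for which all zeros of all $f_E$ are simple has full measure.

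In the variable $s/s_\ast$, the limits \eqref{ENDS} are locally uniform in $\ba\in\mathcal A$. Thus $\mathcal A'$ is open and, locally in $\mathcal A'$, the zeros are given by finitely many smooth functions $s(\ba)$. Using $\Phi_E'(s(\ba))=0$ and \eqref{DERIV}, we find that the corresponding value of $1/\gamma$ satisfies
\[
\frac{\partial}{\partial a_i}\big[\Phi_E(s(\ba))\big]=\frac{J_i^2}{a_i^2(1-J_i)},\quad i\in[N].
\]
The signs of these derivatives determine $E$. Any positive one determines $J_i\in(0,1)$, and hence $s$. So the values of $1/\gamma$ at two distinct saddle-nodes have distinct gradients. They can only coincide on a relatively closed set of measure zero.
\end{proof}

\subsection{A rule of signs for the branches}\label{S-SIGNS}
Given a finite or infinite real sequence, let $V(\cdots)$ be its number of sign changes, zero terms being ignored. Given $E\subset[N]$, let $\sigma_i=1$ for $i\in E$ and $\sigma_i=-1$ otherwise, and set
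\[
T_j=\sum_{i=j}^N\sigma_i\qquad\text{and}\qquad v(E)=V(1,T_1,T_2,\cdots,T_N).
\]
Read from $j=N$ down to $j=1$, the $T_j$ are the positions of the walk mentioned in Section \ref{S-RESULTS}.

\begin{Pro}
For every market and every $E\neq\emptyset$, the function $f_E$ has at most $v(E)$ zeros in $(0,s_\ast)$, counted with multiplicity. This remains true if all the terms $T_j$ with $j\geq 2$ and $a_{j-1}=a_j$ are deleted in the definition of $v(E)$.
\label{RULE}
\end{Pro}
Descartes' rule does not apply directly, because $U'$ is not a power series. We compare $-U'$ with $L'$, and the first step is to show that their difference $H=-U'-L'$ is completely monotone. Representations of the type below are known for functions of the principal branch $W_0$ \cite{KJCB12}. Here we need one for the sum of the two real branches.

\begin{Lem}
For $z\in(0,1/e)$, we have
\[
H(z)=\frac1z+\frac1\pi\int_\pi^{2\pi}\frac{dy}{z+\rho(y)},\quad\text{where}\quad\rho(y)=-\frac{y}{\sin y}\,e^{-y\cot y}>0.
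\]
In particular, $(-1)^\ell H^{(\ell)}(z)>0$ for all $\ell\geq 0$.
\label{STIELTJES}
\end{Lem}
\begin{proof}
Let $g(w)=1/(we^{-w}-z)$. Its real poles are $L(z)$ and $U(z)$. By \eqref{DERIV}, the residues are $L'(z)$ and $U'(z)$. There is no other pole $w=x+\mathrm iy$ with $|y|<2\pi$. Indeed, the equation $w=ze^w$ with $y\neq 0$ gives $z=e^{-x}y/\sin y$ and $x=y\cot y$. The first identity forces $|y|<\pi$. Then $x<1$ and $y/\sin y>1$, so that $z>1/e$, a contradiction.

Consider the curve $w(y)=y\cot y+\mathrm iy=\frac{y}{\sin y}e^{\mathrm iy}$ for $y\in(\pi,2\pi)$. Its real part decreases from $+\infty$ to $-\infty$. On this curve and on its complex conjugate, we have $g=-1/(z+\rho(y))$. We integrate $g$ counterclockwise around the region between the two curves, truncated to $|\mathrm{Re}\,w|\leq X$, and we let $X\to+\infty$.
\begin{itemize}
\item On the left side, whose length is at most $4\pi$, $g$ tends uniformly to 0.
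\item On the right side, whose length tends to $2\pi$, $g$ tends uniformly to $-1/z$. The contribution tends to $-2\pi\mathrm i/z$.
\item On the two curves, the contributions of $dx$ cancel and those of $\mathrm i\,dy$ add up. The total tends to $-2\mathrm i\int_\pi^{2\pi}dy/(z+\rho(y))$.
\end{itemize}
By the Residue Theorem, the sum of these limits equals $-2\pi\mathrm i H(z)$. This is the formula. The signs of the derivatives follow by differentiating under the integral.
\end{proof}

The second step shows that, in Descartes' rule, a completely monotone function behaves like a single positive coefficient placed before all the others. The proof adapts Laguerre's argument by Rolle's Theorem (see Part V, Chap.\ 1 in \cite{PS76}).

\begin{Lem}
Let $h$ be a smooth function on $(0,s_\ast)$ such that $(-1)^\ell h^{(\ell)}>0$ for all $\ell\geq 0$. Let $P(s)=\sum_{n\geq 0}q_ns^n$ be a real power series that converges for $|s|<s_\ast$. Then $h+P$ has at most $V(1,q_0,q_1,\cdots)$ zeros in $(0,s_\ast)$, counted with multiplicity.
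\label{DESCARTES}
\end{Lem}
\begin{proof}
We may assume that $t=V(1,q_0,q_1,\cdots)$ is finite. Let $0\leq n_0<\cdots<n_{t-1}$ be the indices $n$ for which $q_n$ is non-zero and has the sign opposite to that of the previous non-zero term. The polynomial $Q(x)=\prod_{j=0}^{t-1}(n_j-x)$ satisfies $Q(n)q_n\geq 0$ for all $n$. With $\theta=s\frac{d}{ds}$, this gives
\[
Q(\theta)P=\sum_{n\geq 0}Q(n)q_ns^n\geq 0.
\]
Next, the operators $\Theta_\ell=(-s)^\ell\frac{d^\ell}{ds^\ell}$ satisfy $\Theta_\ell h>0$ and
\[
(n-\theta)\Theta_\ell=(n-\ell)\Theta_\ell+\Theta_{\ell+1}.
\]
Since $n_j\geq j$, an induction on $j$ shows that $(n_{j-1}-\theta)\cdots(n_0-\theta)$ is the sum of $\Theta_j$ and of a non-negative combination of $\Theta_0,\cdots,\Theta_{j-1}$. Hence $Q(\theta)h>0$, and $Q(\theta)(h+P)$ has no zero.

Finally, $(n-\theta)g=-s^{n+1}(s^{-n}g)'$ for any smooth $g$. By Rolle's Theorem, each of the $t$ factors of $Q(\theta)$ lowers the number of zeros, counted with multiplicity, by at most one.
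\end{proof}

\begin{proof}[Proof of Proposition \ref{RULE}]
Using $-U'=H+L'$ and \eqref{SERIES}, we write
\[
f_E(s)=\sum_{i\in E}H(a_is)+\sum_{n\geq 0}\frac{(n+1)^n}{n!}c(n)s^n,\quad\text{where}\quad c(y)=\sum_{i=1}^N\sigma_ia_i^y.
\]
Since $E\neq\emptyset$, the two lemmas bound the number of zeros by $v'=V(1,c(0),c(1),\cdots)$. Let $v''\leq v(E)$ be the number of sign changes that remain after the deletions in the statement. It suffices to prove that $v'\leq v''$. We do so with Laguerre's rule on partial sums \cite{PS76}, whose short proof we include.

Let $a_0=0$ and let $T$ be the step function equal to $T_j$ on $(a_{j-1},a_j]$. The deleted terms are those for which this interval is empty. Summation by parts gives
\[
c(y)=\sum_{j=1}^NT_j(a_j^y-a_{j-1}^y)=y\int_0^{a_N}T(x)x^{y-1}dx\quad\text{for } y>0.
\]
If $T=0$, then $c=0$ and $v'=0$. Otherwise, let $t$ be the number of sign changes of $T$, and choose $x_1,\cdots,x_t>0$ such that $T(x)\prod_\ell\log(x/x_\ell)$ does not change sign. Then
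\[
\prod_{\ell=1}^t\Big(\frac d{dy}-\log x_\ell\Big)\frac{c(y)}y=\int_0^{a_N}T(x)\prod_{\ell=1}^t\log\frac{x}{x_\ell}\ x^{y-1}dx\neq 0\quad\text{for all }y>0.
\]
By Rolle's Theorem, $c$ has at most $t$ zeros in $(0,+\infty)$. As $c$ is continuous on $[0,+\infty)$, we get $V(c(0),c(1),\cdots)\leq t$, and so $v'\leq t+1\leq v''+1$.

For large $n$, the sign of $c(n)$ is that of the last non-zero value of $T$. The sequences that define $v'$ and $v''$ therefore begin with the same sign and end with the same sign. Hence $v'$ and $v''$ have the same parity, and $v'\leq v''$.
\end{proof}

\subsection{Proof of Theorem \ref{UPPER}}\label{S-UPPER}
It remains to add up the bounds and to account for the junctions.

\begin{Claim}
For $0\leq k\leq N$, we have $\sum_{|E|=k}v(E)=b_{N,k}$. Moreover, $\sum_{E\neq\emptyset}v(E)=B_N$.
\label{COUNT}
\end{Claim}
\begin{proof}
Let $w_{N,k}=\sum_{|E|=k}v(E)$, for $N\geq 1$. Both $w_{N,k}$ and $b_{N,k}$ vanish when $k<0$ or $k\geq N$, and $w_{1,0}=b_{1,0}=1$.

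For $N\geq 2$, removing seller 1 amounts to deleting $T_1$ from $(1,T_1,\cdots,T_N)$. This changes $V$ only if $T_1<0$ and the next non-zero term is positive, in which case $V$ drops by 2. Since the increments are $\pm1$, that case is $(T_1,T_2,T_3)=(-1,0,1)$. For $|E|=k$, it requires $N=2k+1$, and it then occurs for $\binom{2k-1}k=\frac12\binom{2k}k$ sets. Thus
\begin{equation}
w_{N,k}=w_{N-1,k}+w_{N-1,k-1}+\begin{cases}\binom{2k}k&\text{if }N=2k+1,\\0&\text{otherwise.}\end{cases}
\label{RECUR}
\end{equation}
The minimum that defines $b_{N,k}$ is attained by the first sum if $N\geq 2k+1$, and by the second one if $N\leq 2k+1$. For $N\neq 2k+1$, Pascal's rule shows that the $b_{N,k}$ satisfy \eqref{RECUR}. They also do for $N=2k+1$, because $b_{2k+1,k}=4^k$ and $b_{2k,k}+b_{2k,k-1}=4^k-\binom{2k}k$. Hence $w_{N,k}=b_{N,k}$.

By \eqref{RECUR}, the totals $w_N=\sum_kw_{N,k}$ satisfy $w_1=1$, $w_{2k}=2w_{2k-1}$ and $w_{2k+1}=2w_{2k}+\binom{2k}k$. By induction, $w_{2k}=k\binom{2k}k$ and $w_{2k+1}=(2k+1)\binom{2k}k$. In both cases, $w_N=B_N+1$. It remains to subtract $v(\emptyset)=1$.
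\end{proof}

Assume first that $a_{N-1}<a_N$. By Lemma \ref{INDEX}, the degenerate points are the zeros of the $f_E$ with $E\neq\emptyset$. Proposition \ref{RULE} and the Claim give $d(\ba)\leq B_N$, as well as the bound $b_{N,k}$ for order $k$. For regular markets, the bound $R_N$ then follows from \eqref{BALANCE}.

Assume now that $a_{N-1}=a_N$. There are at most $2^{N-2}$ junctions, which may be degenerate. On the other hand, the term $T_N$ is now deleted in Proposition \ref{RULE}. For each $G\subset[N-2]$, the sets $G\cup\{N-1\}$ and $G\cup\{N\}$ have the same $T_1,\cdots,T_{N-1}$ and opposite $T_N$. For one of them, deleting $T_N$ removes a sign change, and further deletions cannot add any. So the $f_E$ have at most $B_N-2^{N-2}$ zeros altogether, and again $d(\ba)\leq B_N$. \qed

\section{Analysis of the extremal markets}\label{S-EXTREMAL}
\subsection{Nearly identical sellers: proof of Theorem \ref{EXAMPLE}}\label{S-EXAMPLE}
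By \eqref{EDGE}, the contribution of seller $i$ to $f_E(s)$ is large when $ea_is$ is close to 1, and its leading term depends on $E$ only through the sign $\sigma_i$. We arrange that, at a suitable point $s_j$, the sellers $i\geq j$ contribute equally while the others are negligible. For small $\epsilon>0$, let
\[
a_i=1-\epsilon^i\quad\text{and}\quad s_j=\frac{1-\epsilon^{j-1/2}}e,\qquad i,j\in[N].
\]
Then $\ba\in\mathcal A$ and $0<s_1<\cdots<s_N<1/e<s_\ast$. All the asymptotics below are for $\epsilon\to 0$ with $N$ fixed.

\paragraph{Proof of statement {\em (i)}.}
We have $1-ea_is_j\sim\epsilon^{j-1/2}$ if $i\geq j$, and $1-ea_is_j\sim\epsilon^i$ if $i<j$. Hence \eqref{EDGE} gives, for all $E$ and $j$,
\[
\lim_{\epsilon\to 0}\frac{\sqrt{2\epsilon^{j-1/2}}}e\,f_E(s_j)=\sum_{i\geq j}\sigma_i=T_j.
\]
For $\epsilon$ small enough, we therefore have
\begin{equation}
T_jf_E(s_j)>0\quad\text{for all $E$ and $j$ such that }T_j\neq 0.
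\label{SIGNS}
\end{equation}
With $\epsilon$ and the $s_j$ fixed, these finitely many strict inequalities persist in an open neighbourhood $\mathcal U\subset\mathcal A$ of $\ba$.

Take a market in $\mathcal U$ and a set $E\neq\emptyset$. By \eqref{ENDS}, $f_E$ is positive near 0. Together with \eqref{SIGNS}, this shows that $f_E$ has at least $v(E)$ distinct zeros. By Proposition \ref{RULE}, it has exactly $v(E)$ zeros and they are simple. Claim \ref{COUNT} then yields $b_{N,k}$ saddle-nodes of order $k$, and $B_N$ in total. By Lemma \ref{GENERIC}, the regular markets in $\mathcal U$ form a non-empty open set. By \eqref{BALANCE}, they have $R_N$ reverse saddle-nodes. Finally, $\mathcal U$ can be taken in any given neighbourhood of $(1,\cdots,1)$.

\paragraph{Proof of statement {\em (ii)}.}
Let $N\geq 3$ and $G\subset[N-3]$, with $[0]=\emptyset$. We have
\[
(T_{N-2},T_{N-1},T_N)=\begin{cases}(-1,0,1)&\text{for }E=G\cup\{N\},\\(1,0,-1)&\text{for }E=G\cup\{N-2,N-1\}.\end{cases}
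\]
By \eqref{SIGNS}, the first branch has a reverse saddle-node with $s\in(s_{N-2},s_N)$, and the second one has a direct saddle-node in the same range. We show that the frictions of these pairs lie in disjoint intervals as $G$ varies.

Consider first the market $a_i=1-\epsilon^i$. By \eqref{EDGE},
\[
\Phi_E(1/e)=\Phi_\emptyset(1/e)+\sum_{i\in E}\kappa_i,\quad\text{where}\quad\kappa_i=\frac{U(a_i/e)-L(a_i/e)}{a_i}\sim 2\sqrt2\,\epsilon^{i/2}.
\]
Let $I_G$ be the open interval with centre $\Phi_G(1/e)$ and radius $\epsilon^{(N-3)/2}$. Its centre tends to $N$, so it lies in $(0,+\infty)$. If $G\neq G'$ and $i\leq N-3$ is the smallest element of their symmetric difference, then the distance between the two centres is equivalent to $2\sqrt2\,\epsilon^{i/2}$. Hence the $I_G$ are pairwise disjoint for small $\epsilon$.

By \eqref{EDGE} again, $L$ and $U$ are $\frac12$-H\"older continuous on $[\frac1{2e},\frac1e]$. For $s\in[s_{N-2},s_N]$, we have $|s-1/e|\leq\epsilon^{N-5/2}$. Therefore, whenever $E\cap[N-3]=G$,
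\[
|\Phi_E(s)-\Phi_G(1/e)|\leq|\Phi_E(s)-\Phi_E(1/e)|+\kappa_{N-2}+\kappa_{N-1}+\kappa_N=O\big(\epsilon^{(N-3)/2+1/4}\big).
\]
For small $\epsilon$, it follows that $\Phi_E([s_{N-2},s_N])\subset I_G$. We fix such an $\epsilon$ and the intervals $I_G$, and we shrink $\mathcal U$ so that these inclusions persist in $\mathcal U$. For every regular market in $\mathcal U$, the function $\nu$ then has both an upward and a downward jump in each of the $2^{N-3}$ intervals $\{\gamma:1/\gamma\in I_G\}$. \qed

\subsection{A unique most attractive seller: proof of Theorem \ref{LOWER}}
\paragraph{Proof of statement {\em (i)}.}
By \eqref{ENDS}, the function $f_E$ has a zero for each of the $2^{N-1}-1$ non-empty sets $E\subset[N-1]$. Let now $E$ satisfy \eqref{SMALLSET}, which forces $E\neq[N]$, and let $\bar s=2e^{-2}/a_N<s_\ast$. From \eqref{BOUNDU} and $L'>1$, we obtain
\begin{equation}
f_E(\bar s)<\sum_{i\in E}e^2\frac{a_N}{a_i}-(N-|E|)\leq 0.
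\label{DIP}
\end{equation}
By \eqref{ENDS}, $f_E$ has a zero on each side of $\bar s$. This gives the bound on $d(\ba)$. The bound on reverse saddle-nodes follows from \eqref{BALANCE}. A regular market with $N\geq 9$ thus has both direct and reverse saddle-nodes, and its function $\nu$ is not monotone.

\paragraph{Proof of statement {\em (ii)}.}
Let $\eta=a_{N-1}/a_N$, so that $a_is<\eta/e$ for all $i<N$ and $s<s_\ast$. Since $L'(0^+)=1$ and $7<e^2<14$, for small $\eta$ we have
\[
\frac\eta e\leq 2e^{-2},\qquad L'\Big(\frac\eta e\Big)<\frac{e^2}7<2\qquad\text{and}\qquad\frac e\eta>2N.
\]
We apply \eqref{BOUNDU} to each non-empty set $E$.
\begin{itemize}
\item If $N\notin E$, then $f_E'=-\sum_{i\in E}a_iU''(a_is)-\sum_{i\notin E}a_iL''(a_is)<0$. There is exactly one zero.
\item If $N\in E$ and $|E|\geq 2$, then $f_E>e/\eta-2N>0$.
\item If $E=\{N\}$ and $N\leq 8$, then $f_E\geq e^2-7L'(\eta/e)>0$.
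\item If $E=\{N\}$ and $N\geq 9$, there are at least two zeros by \eqref{DIP}. There are at most two because $v(\{N\})=2$.
\end{itemize}
This gives the values of $d(\ba)$. If $\ba$ is regular and $N\leq 8$, then \eqref{BALANCE} shows that there is no reverse saddle-node, so that $\nu$ is monotone. \qed

\subsection{Proof of Proposition \ref{ONCE}}
The saddle-nodes of order 1 lie on the branches $E=\{i\}$. If $i<N$, then all $T_j\leq 0$, so $v(E)=1$ and, by \eqref{ENDS}, the only saddle-node is direct. For $E=\{N\}$, we have $v(E)\leq 2$. By \eqref{ENDS}, this branch has either no saddle-node, or a direct one followed by a reverse one as $s$ increases. When $N\geq 9$, \eqref{DIP} shows that the second case occurs, and that the reverse saddle-node lies in $(\bar s,s_\ast)$. This proves the first assertion.

For $E\subset[N-1]$, the branches $E$ and $E\cup\{N\}$ meet at a junction and form a curve $\mathcal C_E$. The diagram is the disjoint union of these curves. If $E\neq\emptyset$, then $1/\gamma$ tends to $+\infty$ at both ends of $\mathcal C_E$. Hence the values of $1/\gamma$ on $\bigcup_{E\neq\emptyset}\mathcal C_E$ form a half-line $[\mu,+\infty)$. Since $U\geq 1$, we have $\mu\geq 1/a_{N-1}$.

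Along $\mathcal C_\emptyset$, the quantity $1/\gamma$ runs from $0$ to $+\infty$. Either it increases throughout, or it increases up to a value $\mu_+$, decreases down to a value $\mu_->0$ and increases again. The set $\{1/\gamma:\nu(\gamma)=1\}$ is accordingly $(0,\mu)$ or $(0,\mu)\setminus[\mu_-,\mu_+]$, and it has at most two components.

Finally, let $N\geq 9$. On $(\bar s,s_\ast)$, we have $U(a_Ns)<2$ and $L(a_is)/a_i=se^{L(a_is)}<1/a_N$. Hence $\mu_+<(N+1)/a_N$. If $a_N\geq(N+1)a_{N-1}$, this gives $\mu_+<\mu$, and there are two components. \qed

\subsection{Markets with one or two kinds of sellers}
We end by comparing with the two families of symmetric markets considered in \cite{EF25}.

\paragraph{Two kinds of sellers.}
Let $a_1=\cdots=a_k<a_{k+1}=\cdots=a_N$. The synchronized stationary points lie on the branches $\emptyset$, $[k]$, $[N]\setminus[k]$ and $[N]$. By Proposition \ref{RULE}, the corresponding functions $f_E$ have at most
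\[
V(1,2k-N,k-N)+V(1,N-2k,N-k)
\]
zeros in total. This number is 3 if $k>N-k$, and 1 otherwise. So the three turning points found in \cite{EF25} are the most that this synchrony subspace allows, and the assumption $k>N-k$ made there is necessary.

\paragraph{Identical sellers.}
Theorem 4.1{\em (i)} in the December 2025 version of \cite{EF25} asserts that the market $(1,\cdots,1)$ has a unique stationary point for all $\gamma\geq 1/N$. Since our examples are close to that market, we point out that this assertion requires $N=2$. For $N\geq 3$, we have $\Phi_{\{N\}}(1/e)=N$, and $f_{\{N\}}(s)\to-\infty$ as $s\to 1/e$ by \eqref{EDGE}. Hence $\Phi_{\{N\}}$ takes values smaller than $N$, and asymmetric stationary points exist for some $\gamma>1/N$. This reflects the known first-order transition of the Potts model \cite{EW90,Lee21}. None of our proofs uses the results of \cite{EF25}.

\section{Conclusion}\label{S-CONCL}
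With $N$ sellers and homogeneous buyers, varying the friction produces at most $B_N$ bifurcations of stationary points, and this number is reached on open sets of markets. In a regular market with at least nine sellers, some of these bifurcations necessarily destroy stationary points as the memory gets longer, although only one of them destroys a stable point.

We have not determined how often $\nu$ can switch between increasing and decreasing, which depends on the order in which the saddle-nodes occur. Theorems \ref{EXAMPLE} and \ref{UPPER} place the maximum over regular markets between $2^{N-3}$ and $2R_N$ for $N\geq 3$, which leaves a factor of order $\sqrt N$. Another question is the typical value of $d(\ba)$ when the attractiveness are drawn at random from a short interval.

\end{document}
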